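# Sharp Limits on Error Cancellation in Reset Control Systems using an Impulsive Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset control system responds as its base-linear system plus one impulse response per reset. Resets therefore improve tracking only by cancelling base-linear error. This work determines how much can be cancelled at a given average reset rate. For a stable base-linear system, a multi-sine reference and any bounded solution, a lower bound on the RMS error is computed from one closed-loop magnitude plot. It holds for every reset law and does not assume a periodic response. Next, consider a sinusoidal reference, resets along one state direction, a non-increasing magnitude plot and a budget of at least two resets per period. A clock running $5.858\ldots$ times faster than the budget, with suitable jumps, is shown to perform at least as well as every reset law. The corresponding constant is also found for magnitude plots with a peak. The bound and the constants are sharp over the class of loops. They are approached by zero-crossing reset systems with auxiliary states and time regularization, tuned to the reference frequency. For such systems an impulsive model may have to retain nearly all resets to avoid a prediction error of about 100 %.

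## 1. Introduction

Precision motion systems are commonly tuned by loop-shaping, and their performance is restricted by the trade-offs of linear control. Reset Control (RC) relaxes some of these trade-offs by letting controller states jump [2]. Well-known elements are the Clegg Integrator (CI) [3], the First Order Reset Element (FORE) [4] and the Constant-in-gain Lead-in-phase (CgLp) element [5].

Every jump can be treated as an impulse input, an idea going back to [6]. Buitenhuis, Saikumar and HosseinNia [1] developed this into a closed-loop description valid for any reset law. The error of a Reset Control System (RCS) is that of its Base-Linear System (BLS) plus a sum of weighted impulse responses. They attribute reductions in sensitivity to partial cancellation between the two terms, and suggest using this insight for design. By keeping two resets per period they obtain an analytical model, called $\delta$-CL.

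This leaves three questions. How much error can a given number of impulses cancel? How much is gained by timing them well? Can a model that keeps only some of them be accurate in general? For a stable BLS and the RMS error, this work gives the following answers.

1. The error of every bounded solution is bounded below in terms of the reset rate and one magnitude plot (Theorem 1). For sinusoids and resets along one direction, the bound is approached arbitrarily closely by suitable loops (Theorem 4a).
2. In that setting, with a budget of at least two resets per period, no reset law saves more than a factor $c_\Lambda$ in rate over a clock (Theorem 2). Here $\Lambda\ge1$ bounds the peaking of the squared magnitude, and
$$\frac1{c_\Lambda}+\frac1\pi\sin\frac{\pi}{c_\Lambda}=\frac1{1+2\Lambda},\qquad c_\Lambda>1. \tag{1}$$
This constant is optimal for every $\Lambda$ (Theorem 4b). Without peaking it equals $c_1=5.858\ldots$
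3. For every $\varepsilon>0$ there is a zero-crossing RCS with auxiliary states for which every periodic model omitting a fraction $\varepsilon$ of the resets has normalized squared error at least $1-\varepsilon$ (Theorem 4c).

Section 2 gives definitions and Section 3 reviews existing results. Section 4 studies finite impulse trains, from which Section 5 derives the lower bound. Clock-driven and zero-crossing resets are treated in Sections 6 and 7. Section 8 proves sharpness and Section 9 concludes.

## 2. Preliminaries on Reset Control

### 2.1 Reset control

**Definition 1 (RCS).** An RCS with scalar reference $r$, scalar error $e$ and reset instants $t_k\ge0$ is described by
$$\dot x_{cl}=A_{cl}x_{cl}+B_{cl}r,\qquad x_{cl}(t_k^+)=x_{cl}(t_k)+d_k,\qquad e=C_ex_{cl}+D_er. \tag{2}$$
The BLS is obtained by setting all $d_k=0$. Throughout, $A_{cl}$ is Hurwitz.

The instants $t_k$ and jumps $d_k$ may follow any rule, causal or not. A *zero-crossing law* resets when a linear output of the system vanishes. *Time regularization* suppresses resets for a fixed time after each reset [7].

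**Definition 2 (Admissible solution).** Let $n(T)$ count the resets in $[0,T]$. A solution is admissible if $x_{cl}$ is bounded and the *reset rate* $\rho=\limsup_{T\to\infty}n(T)/T$ is finite.

**Definition 3 (Reset path).** A stable, strictly proper, real-rational $H(s)$ is a reset path of multiplicity $m$ if, for all $k$,
$$-C_e(sI-A_{cl})^{-1}d_k=H(s)\,p_k(s)$$
with $p_k$ a real polynomial of degree less than $2m$. Its impulse response is $h$, and
$$a(\nu)=|H(j\nu)|^2,\qquad \underline a(\Omega)=\min_{|\nu|\le\Omega}a(\nu).$$
The RCS is *single-direction* if $d_k=b\,w_k$ for a fixed vector $b$ and scalar weights $w_k$. In that case $H(s)=-C_e(sI-A_{cl})^{-1}b$ and $m=1$ are used.

### 2.2 Reset elements

In [1] the error passes through a filter $K$, a reset element with linear part $R_L$, and a system $G$ containing the plant. Let $S_L=(1+GR_LK)^{-1}$ and $T_L=1-S_L$.

The CI, FORE and CgLp loops of [1] are single-direction, with $H$ proportional to $T_L/K$. For $K=1$ the relevant magnitude plot is thus that of the complementary sensitivity. An element of order $n_R$ with state matrix $A_R$ and any reset matrix is covered by $H=S_LG/\det(sI-A_R)$ and $m=\lceil n_R/2\rceil$.

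### 2.3 Performance metrics

The RMS value is given by $\|f\|^2=\limsup_{T\to\infty}\frac1T\int_0^Tf^2dt$. The $L_2(\mathbb R)$ norm is written $\|f\|_2$, and $\hat f(\nu)=\int f(t)\mathrm e^{-j\nu t}dt$.

**Assumption 1 (Reference).** The reference is a finite sum of sinusoids with frequencies $0<\omega_1<\dots<\omega_J=\omega$. The steady-state BLS error $e_L$ is nonzero, and $a_0=\min_ia(\omega_i)>0$.

Let $v$ be the multi-sine whose steady-state response through $H$ is $e_L$. It is the continuous input that would cancel the error completely.

**Definition 4 (Concentration).** The share of the power of $v$ contained in its worst fraction $u$ of the time is
$$F_v(u)=\frac1{\|v\|^2}\limsup_{T\to\infty}\ \frac1T\sup_{E\subset[0,T],\ |E|\le uT}\int_Ev^2dt .$$

This function is non-decreasing and Lipschitz, with $\min(u,1)\le F_v(u)\le1$. For one sinusoid, $\|e_L\|^2=a(\omega)\|v\|^2$, and integrating around the peaks gives $F_v=F$, where
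$$F(u)=u+\frac{\sin\pi u}{\pi}\quad(0\le u\le1),\qquad F(u)=1\quad(u\ge1). \tag{3}$$
Note that $F(u)\le2u$, and that (1) reads $F(1/c_\Lambda)=1/(1+2\Lambda)$.

## 3. Existing Methods and Bounds

### 3.1 Frequency-domain describing methods

Closed-loop higher-order describing functions [8, 9] and $\delta$-CL [1] predict the response of a given controller, assuming two resets per period. A test for that assumption is proposed in [10]. The method of [11] computes periodic responses with more resets numerically, and [12] quantifies the contribution of the harmonics to the RMS error. These methods evaluate one design at a time. They do not bound what other reset laws could achieve.

### 3.2 Related bounds

Åström and Bernhardsson [13] showed that, for an integrator driven by white noise, event-triggered impulses need one third of the rate of periodic ones. Theorems 2 and 4b are a deterministic counterpart that covers loops of every order.

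Cancelling a signal with filtered impulses is dual to a quadrature problem. The closest lower bounds known to the author are those of Hinrichs, Krieg, Novak and Vybíral [14] and of Krieg and Vybíral [15]. Their periodic results correspond to a constant target, and lose constant factors for general non-increasing Fourier weights. Optimal nodes for oscillatory integrals in the Sobolev space $H^1$ are studied in [16].

Lemma 2 below uses the classical fact that the diagonal of a projection kernel integrates to its rank. Related arguments underlie Landau's density theorems [17], leverage-score bounds for exponential sums [18], and the Schur-product method of [14, 15]. Here the diagonal multiplies the target signal, which produces the function $F_v$ and the exact constants (1).

## 4. Impulse Trains

For an admissible solution, put $v_T=v\,\mathbf 1_{[0,T]}$ and
$$M_T(\nu)=\sum_{t_k\le T}p_k(j\nu)\,\mathrm e^{-j\nu t_k}.$$
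The first lemma is a finite-horizon form of the impulsive description of [1].

**Lemma 1 (Truncation).** *Let $\tilde e_T$ have Fourier transform $H(j\nu)\,(\hat v_T(\nu)-M_T(\nu))$. Then $\tilde e_T-e\,\mathbf 1_{[0,T]}$ is bounded in $L_1$ and in $L_2$, uniformly in $T$.*

*Proof.* By Definition 3,
$$\tilde e_T(t)=(h*v_T)(t)+\sum_{t_k\le T,\ t_k<t}C_e\,\mathrm e^{A_{cl}(t-t_k)}d_k .$$
On $[0,T]$ the first term equals $e_L$ plus an exponentially decaying transient that does not depend on $T$. By variation of constants, $e$ equals $e_L$ plus the sum above plus another such transient.

For $t>T$ both terms are free responses of stable systems, starting from states that are bounded uniformly in $T$. For the sum, that state is $x_{cl}(T^+)$ minus the state at time $T$ of the BLS started from $x_{cl}(0)$. ∎

The next lemma covers the reset instants by a band-limited function of small area. No separation between the instants is needed.

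**Lemma 2 (Cover function).** *For any $t_1,\dots,t_n$ and $\sigma>0$ there is a function $\phi$ with spectrum in $[-\sigma,\sigma]$ such that*
$$0\le\phi\le1,\qquad \int_{\mathbb R}\phi\,dt\le\frac{2\pi mn}{\sigma},$$
*and $1-\phi$ has a zero of order at least $2m$ at every $t_k$.*

*Proof.* In $L_2([0,\sigma],d\nu/\sigma)$ consider the unit vectors $\chi_t(\nu)=\mathrm e^{j\nu t}$ and the subspace
$$\mathcal V=\operatorname{span}\{\nu^l\chi_{t_k}:\ 0\le l<m,\ 1\le k\le n\}.$$
Let $\{\varphi_i\}$ be an orthonormal basis of $\mathcal V$. It has at most $mn$ elements. Define
$$\phi(t)=\sum_i\Big|\frac1\sigma\int_0^\sigma\overline{\varphi_i(\nu)}\,\mathrm e^{j\nu t}d\nu\Big|^2=1-\operatorname{dist}(\chi_t,\mathcal V)^2 .$$
Then $0\le\phi\le1$. Each summand has spectrum in $[-\sigma,\sigma]$ and, by Plancherel's theorem, integral $2\pi/\sigma$. The Taylor polynomial of degree $m-1$ of $t\mapsto\chi_t$ at $t_k$ lies in $\mathcal V$. Hence $1-\phi(t)=O(|t-t_k|^{2m})$. ∎

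For functions of frequency, write $\langle f,g\rangle=\frac1{2\pi}\int\bar fg\,d\nu$ and $\|f\|_I^2=\frac1{2\pi}\int_I|f|^2d\nu$.

**Lemma 3 (Correlation).** *Let $z\in L_2$ have spectrum in $[-\omega',\omega']$. Let $\phi$ be the function of Lemma 2 for the resets in $[0,T]$, and let $I=[-\omega'-\sigma,\omega'+\sigma]$. Then*
$$|\langle M_T,\hat z\rangle|\le\|M_T\|_I\,\|\phi z\|_2 .$$

*Proof.* The function $g=(1-\phi)z$ has spectrum in $I$ and vanishes to order $2m$ at each $t_k\le T$. Since $\deg p_k<2m$, Fourier inversion gives
$$\langle M_T,\hat g\rangle=\sum_{t_k\le T}\big(p_k(-\tfrac{d}{dt})\,g\big)(t_k)=0 .$$
Thus $\langle M_T,\hat z\rangle=\langle M_T,\widehat{\phi z}\rangle$. The Cauchy–Schwarz inequality on $I$ yields the result. ∎

## 5. Limit on Error Cancellation

**Theorem 1 (Rate bound).** *Consider an admissible solution of (2) with a reset path of multiplicity $m$, under Assumption 1. Let $\lambda>0$ satisfy $\lambda\ge2\pi m\rho$, and put $W(x)=1/F_v(1/x)$. Then*
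$$\|e\|^2\ \ge\ \frac{a_0\,D}{a_0+D}\,\|v\|^2,\qquad D=\int_1^\infty\underline a(\omega+\lambda x)\,dW(x). \tag{4}$$
*For one sinusoid this reads*
$$\frac{\|e\|^2}{\|e_L\|^2}\ \ge\ \frac{D}{a(\omega)+D}. \tag{5}$$

*Proof.* The function $W$ is continuous and non-decreasing, with $W(1)=1$ and $W(x)\le x$ for $x\ge1$. Since $a(\nu)=O(\nu^{-2})$, $D$ is finite.

*Step 1: layers below the magnitude plot.* Fix $1=x_0<x_1<\dots<x_L$. For $i\ge1$ put $\Omega_i=\omega+\lambda x_i$ and $I_i=[-\Omega_i,\Omega_i]$. Let $I_0$ be the closed $\delta$-neighbourhood of $\{\pm\omega_1,\dots,\pm\omega_J\}$, with $0<\delta<\lambda$ so small that $a_\delta=\min_{I_0}a>0$. Define
$$b_0=a_\delta-\underline a(\Omega_1),\qquad b_i=\underline a(\Omega_i)-\underline a(\Omega_{i+1})\quad(1\le i<L),\qquad b_L=\underline a(\Omega_L).$$
As $I_0\subset I_1\subset\dots\subset I_L$, these numbers are non-negative, sum to $a_\delta$, and satisfy
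$$a\ \ge\ \sum_{i=0}^Lb_i\,\mathbf 1_{I_i}. \tag{6}$$

*Step 2: the innermost layer.* Define the real signal $z$ by $\hat z=\mathbf 1_{I_0}\hat v_T$. Uniformly in $T$, $|\hat v_T(\nu)|$ is at most a constant divided by the distance from $\nu$ to $\{\pm\omega_1,\dots,\pm\omega_J\}$. Hence, as $T\to\infty$,
$$\|v_T-z\|_2=O(1),\qquad \|z\|_2^2=T\|v\|^2(1+o(1)). \tag{7}$$
Define the real number $\alpha$, which depends on $T$, by $\langle M_T,\hat z\rangle=\alpha\|z\|_2^2$. By Cauchy–Schwarz,
$$\|\hat z-M_T\|_{I_0}^2\ge(1-\alpha)^2\|z\|_2^2. \tag{8}$$

*Step 3: the other layers.* For $i\ge1$, let $\phi_i$ be the cover function with $\sigma_i=\lambda x_i-\delta$. Its integral is at most $(\lambda/\sigma_i+o(1))T$.

Among functions with values in $[0,1]$ and a given bound on the integral, $\int\phi\,v_T^2$ is maximized by the indicator of a set on which $v_T^2$ is largest. This is the bathtub principle [19, Theorem 1.14]. Together with $\phi_i^2\le\phi_i$ and (7), it gives, for all large $T$,
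$$\|\phi_iz\|_2^2\le f_i\|z\|_2^2,\qquad f_i=F_v(\lambda/\sigma_i)+\delta .$$
Lemma 3 with $\omega'=\omega+\delta$ now shows that $\|M_T\|_{I_i}^2\ge\alpha^2\|z\|_2^2/f_i$. Expanding the square,
$$\|\hat z-M_T\|_{I_i}^2\ge\big[(1-\alpha)^2+\alpha^2(1/f_i-1)\big]\|z\|_2^2. \tag{9}$$

*Step 4: summation.* Put $D_\delta=\sum_{i\ge1}b_i(1/f_i-1)$. Note that $a_\delta+D_\delta=b_0+\sum_{i\ge1}b_i/f_i>0$. Combining (6), (8) and (9), and minimizing over $\alpha$,
$$\frac1{2\pi}\int a\,|\hat z-M_T|^2d\nu\ \ge\ \big[a_\delta(1-\alpha)^2+D_\delta\alpha^2\big]\|z\|_2^2\ \ge\ \frac{a_\delta D_\delta}{a_\delta+D_\delta}\|z\|_2^2 .$$
By Lemma 1 and (7), the square root of the left-hand side differs from $\|e\,\mathbf 1_{[0,T]}\|_2$ by $O(1)$. Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. This gives (4) with $D$ replaced by
$$\sum_{i=1}^Lb_i\big(W(x_i)-1\big)=\sum_{i=1}^L\underline a(\Omega_i)\big(W(x_i)-W(x_{i-1})\big).$$
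These are lower Riemann–Stieltjes sums, and their supremum over all partitions is $D$. ∎

**Corollary 1.1 (Time erased per reset).** *In the setting of Theorem 1, for every $\Omega>\omega$,*
$$\|e\|^2\ \ge\ \underline a(\Omega)\Big[1-F_v\Big(\frac{\lambda}{\Omega-\omega}\Big)\Big]\|v\|^2. \tag{10}$$
*For one sinusoid and $\underline a(\Omega)>0$, also*
$$\frac{\|e\|^2}{\|e_L\|^2}\ \ge\ \frac{D}{a(\omega)+D}\ \ge\ 1-\frac{a(\omega)}{\underline a(\Omega)}\,F\Big(\frac{\lambda}{\Omega-\omega}\Big). \tag{11}$$

*Proof.* Put $x=(\Omega-\omega)/\lambda$. For $x<1$ the right-most sides are non-positive. For $x\ge1$, insert $a_0\ge\underline a(\Omega)$ and $D\ge\underline a(\Omega)(W(x)-1)$. For (10), use that $a_0D/(a_0+D)$ increases in both arguments. For (11), use $a(\omega)+D\ge\underline a(\Omega)W(x)$. ∎

**Remark 1.** Suppose $m=1$ and $|H|$ is nearly flat up to $\Omega$, so that $\underline a(\Omega)\|v\|^2\approx\|e_L\|^2$. Then (10) says that a reset can, at best, erase $2\pi/(\Omega-\omega)$ seconds of the signal, taken where it is largest. Large weights, clustered resets and advance knowledge of the reference do not change this.

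**Example 1.** With $m=1$ and $N$ resets per half period, $\lambda=2N\omega$. By (11), the cancelled share of the mean-square error is at most
$$\frac{a(\omega)}{\underline a(\Omega)}\cdot\frac{4N\omega}{\Omega-\omega}.$$
Take a 1 Hz reference and a loop with $a(\nu)\ge0.8\,a(\omega)$ from 0 to 101 Hz. Two resets per period cancel at most 5 %. Halving the RMS error takes at least 30 resets per period, whatever the reset law.

## 6. Clock-Driven Resets

From here on the RCS is single-direction and the reference is one sinusoid satisfying Assumption 1. After scaling and a time shift, $v=\cos\omega t$. All constructions below are homogeneous, so they need no knowledge of the amplitude or phase of the reference.

**Lemma 4 (Phase states).** *The controller can be extended with stable linear states, leaving the BLS from $r$ to $e$ unchanged, so that two of them satisfy*
$$(\xi_1(t),\xi_2(t))-(\cos\omega t,\sin\omega t)\to0$$
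*exponentially. Their trajectories do not depend on the resets.*

*Proof.* Add $\dot\eta=A_{cl}\eta$, with jumps $\eta(t_k^+)=\eta(t_k)+b\,w_k$. Then $x_{cl}-\eta$ has no jumps and solves the BLS equation, so $e-C_e\eta$ converges to $e_L$. Pass this signal through two stable first-order lags with different poles. Their steady-state outputs are linearly independent sinusoids. A change of coordinates gives $\xi_1$ and $\xi_2$. ∎

Weights $w_k=\kappa\,\xi_1(t_k)$ correspond to a constant reset matrix of the extended system. If the resets have a minimal spacing, all its solutions are admissible.

**Lemma 5 (Error of a clock).** *Let $t_k=t_0+k\tau$, $\omega_s=2\pi/\tau$, and $D_l=a(l\omega_s-\omega)+a(l\omega_s+\omega)$.*

*(a) If $\omega_s>2\omega$, there is a $\kappa$ such that the weights $w_k=\kappa\,\xi_1(t_k)$ give, from every initial state,*
$$\frac{\|e\|^2}{\|e_L\|^2}=\frac{D_s}{a(\omega)+D_s},\qquad D_s=\sum_{l\ge1}D_l .$$

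*(b) For arbitrary weights, every admissible solution satisfies $\|e\|^2/\|e_L\|^2\ge D_l/(a(\omega)+D_l)$ for each integer $l$ with $l\omega_s>2\omega$.*

*Proof.* (a) Take $\kappa=\alpha\tau$. In steady state the impulse train equals $\alpha\cos(\omega t)\sum_{l\in\mathbb Z}\mathrm e^{jl\omega_s(t-t_0)}$. It consists of sinusoids of amplitude $\alpha$ at the distinct frequencies $\omega$ and $l\omega_s\pm\omega$, $l\ge1$. Parseval's identity gives
$$2\|e\|^2=a(\omega)(1-\alpha)^2+D_s\alpha^2 .$$
Minimizing over $\alpha$ and using $2\|e_L\|^2=a(\omega)$ proves (a).

(b) Equidistant instants and real weights give $|M_T(l\omega_s\pm\omega)|=|M_T(\omega)|$. Put $\alpha=2M_T(\omega)/T\in\mathbb C$. By Lemma 1,
$$\frac1T\int_0^Te(t)\,\mathrm e^{-j\nu t}dt=H(j\nu)\,\frac{\hat v_T(\nu)-M_T(\nu)}{T}+o(1).$$
Here $\hat v_T(\nu)/T$ tends to $1/2$ at $\nu=\omega$ and to $0$ at $\nu=l\omega_s\pm\omega$. The exponentials at these three frequencies and their negatives are asymptotically orthonormal for $dt/T$ on $[0,T]$. Bessel's inequality therefore gives
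$$\frac2T\int_0^Te^2dt\ge a(\omega)|1-\alpha|^2+D_l|\alpha|^2-o(1).$$
Minimizing over $\alpha$ proves (b). ∎

**Assumption 2 (Peaking).** For some $\Lambda\ge1$, $a(\nu)\le\Lambda\,\underline a(\nu)$ for all $\nu\ge0$.

Such a $\Lambda$ exists whenever $H$ has no zeros on the imaginary axis. A non-increasing magnitude plot has $\Lambda=1$.

**Theorem 2 (A faster clock matches every reset law).** *Consider a single-direction RCS with a sinusoidal reference, under Assumptions 1 and 2. Fix a budget $\bar\rho\ge\omega/\pi$. Every clock with rate $1/\tau\ge c_\Lambda\bar\rho$, using the weights of Lemma 5a, has an RMS error no larger than that of any admissible solution with $\rho\le\bar\rho$. Moreover, $4\Lambda+1\le c_\Lambda\le4\Lambda+2$.*

*Proof.* The upper estimate of $c_\Lambda$ follows from $F(u)\le2u$. For $u=1/(4\Lambda+1)\le1/5$,
$$F(u)\ge2u-\frac{\pi^2u^3}{6}\ge\frac{2u}{1+u}=\frac1{1+2\Lambda},$$
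which gives the lower estimate.

Put $\lambda=2\pi\bar\rho$, so that $\lambda\ge2\omega$ and $\omega_s\ge c_\Lambda\lambda$. Number the sidebands as $\nu_{2l-1}=l\omega_s-\omega$ and $\nu_{2l}=l\omega_s+\omega$. It is claimed that
$$W\big((\nu_i-\omega)/\lambda\big)\ge1+i\Lambda,\qquad i\ge1. \tag{12}$$
Using $W(x)\ge x/2$ and $c_\Lambda\ge4\Lambda+1$, there are three cases.

- For $i=2$, the left-hand side is at least $W(c_\Lambda)=1+2\Lambda$.
- For $i=2l$ with $l\ge2$, it is at least $lc_\Lambda/2\ge1+2l\Lambda$.
- For $i=2l-1$, it is at least $(lc_\Lambda-1)/2\ge2l\Lambda\ge1+(2l-1)\Lambda$.

Define $x_i\ge1$ by $W(x_i)=1+i\Lambda$, for $i\ge0$. As $W$ is strictly increasing on $[1,\infty)$, (12) gives $\omega+\lambda x_i\le\nu_i$. Therefore
$$D=\sum_{i\ge1}\int_{x_{i-1}}^{x_i}\underline a(\omega+\lambda x)\,dW(x)\ \ge\ \sum_{i\ge1}\Lambda\,\underline a(\nu_i)\ \ge\ \sum_{i\ge1}a(\nu_i)=D_s .$$
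Comparing (5) with Lemma 5a completes the proof. ∎

**Remark 2.** The proof shows that the error level on the right of (5) is reached at rate $c_\Lambda\bar\rho$. In the setting of Theorem 2, bound (5) is thus tight up to the factor $c_\Lambda$ in rate for each individual loop.

## 7. Zero-Crossing Resets

Remark 1 suggests placing the resets in bursts around the peaks of $v$. One zero-crossing trigger can generate such bursts.

**Theorem 3 (Bursts).** *Consider a single-direction loop with $H(0)\ne0$ and a nonzero BLS transfer function from $r$ to $e$. Fix $u\in(0,1)$, $\omega_g>0$ and $\varepsilon>0$. For every sufficiently large $N$ and the reference frequency $\omega=u\omega_g/(2N)$, the controller can be extended with linear states, a constant reset matrix and one zero-crossing law with time regularization, such that the following hold.*

*The BLS from $r$ to $e$ is unchanged. Every solution is admissible, eventually has exactly $N$ resets per half period, so that $2\pi\rho=u\omega_g$, and satisfies*
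$$\Big|\frac{\|e\|^2}{\|e_L\|^2}-\Big(1-\frac{a(0)}{\Sigma}F(u)\Big)\Big|\le\varepsilon,\qquad \Sigma=\sum_{l\in\mathbb Z}a(l\omega_g). \tag{13}$$

*Proof.* Put $\tau=2\pi/\omega_g$, $\Delta=\omega\tau=\pi u/N$ and $\theta_k=(k-\frac{N+1}2)\Delta$ for $k=1,\dots,N$.

*Step 1: the ideal pattern.* Place impulses of weight $\tau\cos\omega t$ at all times with $\omega t\in\{\theta_1,\dots,\theta_N\}+\pi\mathbb Z$. Let $y$ be their periodic response through $H$. The autocorrelation $\Gamma$ of $h$ is continuous, decays exponentially and has Fourier transform $a$. Summing over all impulse times $t'$,
$$\|y\|^2=\frac\omega\pi\sum_{k=1}^N\sum_{t'}\tau^2\cos\theta_k\,\cos(\omega t')\,\Gamma(t'-\theta_k/\omega).$$
Let $N\to\infty$. Different bursts are at least $(1-u)\pi/\omega$ apart, so their cross terms tend to zero. Pairs within a burst at offset $i\tau$ contribute
$$\tau\Gamma(i\tau)\,\frac1\pi\sum_k\Delta\cos\theta_k\cos\theta_{k+i}\ \to\ \tau\Gamma(i\tau)\,\frac{F(u)}2 ,$$
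and this contribution is at most $\tau|\Gamma(i\tau)|$ in modulus. Dominated convergence and Poisson summation give $\|y\|^2\to\Sigma F(u)/2$.

The mean of $y\,e_L$ equals $\frac{a(\omega)}\pi\sum_k\Delta\cos^2\theta_k$, which tends to $a(0)F(u)/2$. Also $\|e_L\|^2\to a(0)/2$. With $\alpha=a(0)/\Sigma$ it follows that
$$\|e_L-\alpha y\|^2/\|e_L\|^2\to1-\alpha F(u).$$
Fix any $N\ge2$ so large that Assumption 1 holds, this ratio is within $\varepsilon/2$ of its limit, and $(N+3)\Delta<\pi$.

*Step 2: the trigger.* Use Lemma 4 and the weights $w_k=\alpha\tau\,\xi_1(t_k)$. Write $\theta=\omega t$. The output $\psi=\xi_2\cos\theta_1-\xi_1\sin\theta_1$ converges to $\sin(\theta-\theta_1)$. For $0<\mu<\Delta/2$, define
$$g(\vartheta)=\frac{\vartheta-\Delta}{\mu}\exp\Big(-\frac{\vartheta-\Delta+\mu}{\mu}\Big).$$
This function increases from $-1$ to $0$ on $[\Delta-\mu,\Delta]$ and is positive afterwards. As $\mu\to0$ it tends to zero uniformly on $[2\Delta,\infty)$.

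Let $t_p$ be the latest reset and $\vartheta=\omega(t-t_p)$ the phase elapsed since then. A reset occurs when
$$q(t)=\psi(t)+\beta\,\xi_1(t_p)\,g(\vartheta)$$
vanishes, and is suppressed while $\vartheta<\Delta-\mu$. The second term is the free response of a filter with a double pole at $-\omega/\mu$, whose state is reset to a fixed vector times $\xi_1$. Thus $q$ is a linear output and the reset matrix is constant. Before the first reset the filter output decays, so a first reset occurs.

Since $0<\Delta-\theta_1<\pi/2$, the function
$$\varrho(\theta)=\frac{\sin(\theta+\Delta-\theta_1)}{\cos\theta}=\sin(\Delta-\theta_1)+\cos(\Delta-\theta_1)\tan\theta$$
is strictly increasing on $(-\pi/2,\pi/2)$, and $\varrho(\theta_1)>0$. Choose $\beta$ with $\varrho(\theta_{N-1})<\beta<\varrho(\theta_N)$.

*Step 3: locking.* Shifting all phases by $\pi$ changes only the sign of the steady-state trigger, so phases are taken modulo $\pi$. Fix a small tolerance $\iota>0$. For sufficiently small $\mu\le\iota/(2N)$, and once the transient of $\xi$ is small enough, the following hold.

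(i) A reset at $\theta\in[\theta_1-\iota,\theta_{N-1}+\iota]$ is followed by one with $\vartheta\in[\Delta-\mu,\Delta]$. Indeed, $0<\varrho(\theta)<\beta$ on this interval, so $q<0$ at $\vartheta=\Delta-\mu$ and $q>0$ at $\vartheta=\Delta$.

(ii) For $\vartheta\ge2\Delta$, $q$ is uniformly close to $\sin(\theta-\theta_1)$. Hence resets never cease, and every reset with $\vartheta\ge2\Delta$ lies within $\iota/2$ of $\theta_1$.

(iii) A reset at $\theta\in[\theta_N-\iota,\theta_N+2\Delta]$ is followed by one within $\iota/2$ of $\theta_1+\pi$. Indeed, this interval lies in $(-\pi/2,\pi/2)$ and $\varrho(\theta)>\beta$ on it, so $q>0$ for $\vartheta\in[\Delta-\mu,\Delta]$. For $\vartheta\in[\Delta,2\Delta]$, $\psi>0$ because $(N+3)\Delta<\pi$, and the second term of $q$ is non-negative. After that, (ii) applies.

A sequence of resets with steps of at most $2\Delta$ must enter the interval in (iii). By (ii) and (iii), every solution therefore has a late reset within $\iota/2$ of $\theta_1$. From then on, (i) and (iii) give exactly $N$ resets per half period, the $k$-th lying within $\iota$ of $\theta_k$.

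*Step 4: comparison.* The spacing of the resets makes all solutions admissible. For fixed $N$, the instants and weights eventually differ from the ideal ones by $O(\iota)$. Both $h$ and $\dot h$ decay exponentially for $t>0$. Hence $e-(e_L-\alpha y)$ is eventually $O(\iota)$, except on a fraction $O(\iota)$ of the time, where it is $O(1)$. A sufficiently small $\iota$ gives (13). ∎

## 8. Sharpness

### 8.1 Setup

Let $B_n(s)$, $n\ge2$, be the Butterworth filter with $B_n(0)=1$ and $|B_n(j\nu)|^2=1/(1+\nu^{2n})$. For $\Lambda\ge1$, consider the loop of Section 2.2 with
$$P_n(s)=\frac{1+\sqrt\Lambda\,ns}{1+ns},\qquad K=\frac1{P_n},\qquad R_L=\frac1s,\qquad G=\frac{s\,P_nB_n}{1-B_n}. \tag{14}$$
Resets act on the integrator state.

By the maximum principle, $|B_n|<1$ in the closed right half-plane except at $s=0$, where $1-B_n$ has a simple zero. Hence $G$ is stable and strictly proper. The BLS is internally stable, with $T_L=B_n$. As $|T_L|\le1$, its phase margin is at least $60^\circ$.

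The reset path is $H=P_nB_n$. It has $a(0)=1$ and satisfies Assumption 2, because $1\le|P_n(j\nu)|^2\le\Lambda$. As $n\to\infty$:

- $a\to\Lambda$ uniformly on compact subsets of $(0,1)$;
- $\underline a(\Omega)\to1$ for every $\Omega<1$;
- $\Sigma\to1$ in (13) for every $\omega_g>1$.

### 8.2 Results

An *impulsive model* $e_M$ is $e_L$ plus the periodic response through $H$ to a $2\pi/\omega$-periodic impulse train with freely chosen instants and weights. The $\delta$-CL model has this form, with one impulse per half period. As in [1], accuracy is measured by the normalized Integral Square Error, $\mathrm{ISE}=\|e-e_M\|^2/\|e_M\|^2$.

**Theorem 4 (Sharpness).** *Each of the following is achieved, from every initial state, by a zero-crossing system of Theorem 3 on a loop (14), at a suitable reference frequency.*

*(a) Given $u\in(0,1)$ and $\varepsilon>0$, all three members of (11), with $\lambda=2\pi\rho$ and a suitable $\Omega$, lie within $\varepsilon$ of $1-F(u)$.*

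*(b) Given $\Lambda\ge1$ and $c<c_\Lambda$, the RMS error is strictly smaller than that of every admissible solution on the same loop with equidistant resets of rate at most $c\rho$, whatever its weights.*

*(c) Given $\varepsilon\in(0,1)$, the system has $N$ resets per half period, where $N$ may be taken arbitrarily large, and every impulsive model with at most $2(1-\varepsilon)N$ impulses per period has $\mathrm{ISE}\ge1-\varepsilon$.*

*Proof.* In each part, $n$ is taken large first and $N$ afterwards. Thus $\omega\to0$ and $a(\omega)\to1$.

(a) Take $\Lambda=1$ and $\Omega<1<\omega_g$, both close to 1. By (13), the left member of (11) approaches $1-F(u)$. The right member approaches $1-F(u\omega_g/\Omega)$. Continuity of $F$ gives the claim.

(b) It suffices to treat $c>1$. Choose $u\in(1/c_\Lambda,1/c)$, and then $\omega_g>1$ such that $\bar\omega=cu\omega_g<1$. By (13) and (1), the ratio $\|e\|^2/\|e_L\|^2$ of the zero-crossing system approaches
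$$1-F(u)<\frac{2\Lambda}{1+2\Lambda}.$$
A clock of rate at most $c\rho$ has $\omega_s\le\bar\omega$. Some multiple $l\omega_s$ then lies in $[\bar\omega/2,\bar\omega]$. For small $\omega$, it exceeds $2\omega$ and the frequencies $l\omega_s\pm\omega$ lie in a fixed compact subset of $(0,1)$. Hence $D_l$ approaches $2\Lambda$, uniformly over these clocks. The lower bound of Lemma 5b therefore approaches $2\Lambda/(1+2\Lambda)$, which proves (b).

(c) Take $\Lambda=1$, and fix $\Omega<1<\omega_g$ with $(1-\varepsilon)\omega_g/\Omega<1-\varepsilon/2$. A model is itself the error of an admissible solution of (2), with $2\pi\rho\le(1-\varepsilon)\omega_g$. For large $n$ and $N$, (11) gives
$$\|e_M\|^2\ge\tfrac12\big(1-F(1-\varepsilon/2)\big)\|e_L\|^2$$
for every model. The constant is positive and does not depend on $u$. By (13), choosing $u$ close to 1 at the outset makes $\|e\|/\|e_M\|$ as small as desired. The claim follows from $\mathrm{ISE}\ge(1-\|e\|/\|e_M\|)^2$. ∎

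### 8.3 Scope

The lower bounds apply to the usual CI, FORE and CgLp loops whenever the BLS is stable, Assumption 1 holds and the solution is admissible. They compare an RCS with its own BLS, and not with the best linear design for the plant. If $H(0)=0$, they give no information for that choice of reset path.

The extremal systems are richer than the standard elements. They use auxiliary states, a non-diagonal reset matrix and a trigger that differs from the input of the reset element. They are tuned to one frequency, and the loop order grows as the limit is approached. It is not claimed that a plain FORE attains the bounds.

## 9. Conclusion

The impulsive description yields a quantitative limit on what resets can achieve. For a stable BLS, the reset rate and one closed-loop magnitude plot bound the RMS error from below, before a reset law has been chosen. In particular, if $H(0)\ne0$, a fixed number of resets per period cancels a vanishing share of the error as the frequency of a sinusoidal reference tends to zero.

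For sinusoids, single-direction resets and a budget of at least two resets per period, good timing is worth at most the factor $c_\Lambda$ in rate. Zero-crossing systems with auxiliary states approach both this factor and the error bound. They also show that no model retaining only a fixed fraction of the resets is accurate for all zero-crossing systems, even at $60^\circ$ phase margin. The sharp limits for the peak error, and for the standard elements without auxiliary states, remain open.
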